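# Unbiased Certified Regression via Randomized $\alpha$-Smoothing: Which Targets Can Be Reproduced Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized $\alpha$-smoothing certifies a regression model by taking a trimmed mean of its outputs under Gaussian input noise. This also shifts the prediction, and additional samples do not remove the shift. We ask when a different base model can cancel it exactly. For plain averaging, the target must be real analytic. We show that any positive trimming rate changes the answer. On a compact interval, the attainable targets are exactly the differences of Lipschitz convex functions, for every $0<\alpha<1/2$ and every noise level. In any dimension, a smoothed model has at most one convex and one concave kink at each point, and we classify the ReLU networks that are attainable locally. For example, $\max(x_1,x_2)$ is attainable by trimming, but by neither the mean nor the median. When a certificate at accuracy $O(\sigma)$ is also required, we prove a dichotomy for small noise $\sigma$: the least possible bias of a ReLU network is zero if the network depends on a single linear feature, and is of order $\sigma$ otherwise.

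## 1 Introduction

Randomized smoothing gives robustness certificates to models that can only be evaluated as black boxes [3]. For regression with unbounded outputs, Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein [8] aggregate the noisy evaluations with an $\alpha$-trimmed mean, and use $\alpha$ to balance robustness against utility. Their certificate accepts any deterministic or randomized base model. The base model therefore need not be the function that one wishes to deploy. It can be designed so that *smoothing it* returns that function.

This paper asks for which targets such a design exists. At $\alpha=0$ the problem is unbiased estimation of a function of a normal mean, and a single kink makes it unsolvable [1, 7]. At $\alpha=1/2$, monotone functions of one linear feature pass through the median unchanged. To our knowledge, the problem has not been studied at intermediate rates, where the smoothing operator is nonlinear.

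We find that trimming can create kinks, but only along analytic hypersurfaces on which a trimming quantile is constant. This mechanism yields exact constructions and matching impossibility results. They settle the question for all targets of one feature on a ball, for all ReLU networks locally, and for all ReLU networks globally when the noise is small and an $O(\sigma)$ certificate is required.

## 2 Preliminaries

Trimming acts on each output separately, so we take one output. A base regressor $f:\mathbb R^d\to\mathbb R$ is measurable and, as in [8], may be randomized. We write $e\sim\mathcal N(0,\sigma^2I)$ for the noise, $\Phi$ for the standard normal CDF, and $y_+=\max(y,0)$. Norms are Euclidean. Unless stated otherwise, $0<\alpha<1/2$.

A *ReLU network* is a continuous function that is affine on each of finitely many polyhedra covering $\mathbb R^d$. A function is *single-index* if it equals $\eta(\langle u,x\rangle)$ for a unit vector $u$.

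**Threat model.** The attacker knows the model and adds a perturbation with $\|\delta\|\le\epsilon_x$. The defender then draws fresh randomness. A prediction is accepted if it is within $\epsilon_y$ of the target value $h(x)$ at the clean input.

**Randomized smoothing.** The predictor $g_\alpha(x)$ draws $n$ copies of $f(x+e)$, discards the $[\alpha n]$ smallest and the $[\alpha n]$ largest, and averages the rest. Here $[\cdot]$ denotes rounding. As $n\to\infty$, it converges almost surely to
$$T_\alpha f(x)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q_x(r)\,dr,$$
where $Q_x$ is the quantile function of $f(x+e)$. We call $T_\alpha f-h$ the *bias*. We let $T_0f$ be the mean and $T_{1/2}f$ the midpoint of the median interval. With $p_t(x)=\mathbb P\{f(x+e)>t\}$, the layer-cake formula gives
$$T_\alpha f(x)=\int_{\mathbb R}\big(W(p_t(x))-\mathbf 1_{t<0}\big)\,dt,\qquad W(p)=\frac{(p-\alpha)_+-(p-1+\alpha)_+}{1-2\alpha}.\tag{1}$$

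We use the following certificate [8, Theorem 3]. For $0<P<1$, let $q=I^{-1}_{n,\alpha}(P)$ solve $\mathbb P\{\mathrm{Bin}(n,1-q)\le[\alpha n]\}=P$. Suppose that
$$\mathbb P\{|f(x+e)-h(x)|\le\epsilon_y\}\ge p_A\tag{2}$$
and $p_A\ge q$. Then $g_\alpha(x+\delta)$ is accepted with probability at least $P$ whenever
$$\|\delta\|\le\sigma\big(\Phi^{-1}(p_A)-\Phi^{-1}(I^{-1}_{n,\alpha}(P))\big).\tag{3}$$
Since $q\to1-\alpha$, the limiting radius is positive exactly when $p_A>1-\alpha$.

## 3 Method

### 3.1 The Shape of a Smoothed Model

**Definition 1.** *(Exact Representation). A target $h$ is $\alpha$-representable on $\Omega\subseteq\mathbb R^d$ if some base regressor satisfies $T_\alpha f=h$ on $\Omega$.*

We begin with restrictions that hold for every base regressor (proof in Appendix A).

**Theorem 1.** *(At Most Two Kinks). For every base regressor $f$:*

*(i) On each ball, $T_\alpha f$ is a difference of two Lipschitz convex functions.*

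*(ii) At each point, its one-sided directional derivative has the form*
$$y\mapsto\langle w,y\rangle+\langle u,y\rangle_+-\langle v,y\rangle_+.\tag{4}$$

*(iii) Suppose that (4) is not concave at any point of a nonempty relatively open subset of a hyperplane $H$. Then some $t$ satisfies $p_t=\alpha$ on all of $H$. The same holds with "convex" and $1-\alpha$ in place of "concave" and $\alpha$.*

The two kinks come from gaps in the output distribution at the two trimming points. Gaussian noise has full support, so a gap that is present at one input is present at every input.

### 3.2 Exact Representation on Bounded Domains

Both kinds of kink can be prescribed (proof in Appendix B).

**Theorem 2.** *(Exact Debiasing). Let $\varphi,\psi:\mathbb R\to\mathbb R$ be convex and let $u,v$ be unit vectors. For every $\sigma>0$, the target*
$$h(x)=\varphi(\langle u,x\rangle)-\psi(\langle v,x\rangle)\tag{5}$$
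*is $\alpha$-representable on every bounded set by a bounded base regressor. If $u=v$, the base regressor can be deterministic.*

**Corollary 1.** *(Targets of One Feature). The target $\eta(\langle u,x\rangle)$ is $\alpha$-representable on $\{\|x\|\le R\}$ if and only if $\eta$ is a difference of two Lipschitz convex functions on $[-R,R]$.*

*Proof.* For necessity, restrict Theorem 1(i) to the line spanned by $u$. For sufficiency, extend the two convex functions to $\mathbb R$ and apply Theorem 2. □

Thus, on an interval, the range of the nonlinear operator $T_\alpha$ is a vector space that depends on neither $\alpha$ nor $\sigma$. It contains every $C^2$ function and every ReLU network. For networks in higher dimension, (5) is locally the only possibility. The next two results are proved in Appendix C.

**Theorem 3.** *(Local Classification of ReLU Networks). A ReLU network is $\alpha$-representable on some neighborhood of $x_0$ if and only if it has the form (5) near $x_0$.*

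**Proposition 1.** *(Failure at Both Endpoints). The target $\max(x_1,x_2)$ is $\alpha$-representable near the origin of $\mathbb R^2$ for all $0<\alpha<1/2$, but not for $\alpha=0$ or $\alpha=1/2$.*

### 3.3 Unbiased and Certified Regression

The base regressors of Theorem 2 have widely spread outputs, so their certificates can be poor. For comparison, let $h$ be $L$-Lipschitz and take the naive choice $f=h$. Then $\mathbb E|f(x+e)-h(x)|\le L\sigma\sqrt d$. Hence (2) holds with $\epsilon_y=L\sigma\sqrt d/(1-p_A)$, and the bias is at most $L\sigma\sqrt d/(1-2\alpha)$.

Our main result determines when the bias can be removed while keeping a certificate of this order (proofs in Appendices D and E).

**Theorem 4.** *(Bias Dichotomy). Let $h$ be an $L$-Lipschitz ReLU network on $\mathbb R^d$, with $L>0$.*

*(a) Suppose that $h$ is single-index, with kinks at least $\Delta$ apart. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that for every $\sigma\le c_\alpha\Delta$ some randomized base regressor satisfies*
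$$T_\alpha f=h\ \text{ on }\mathbb R^d,\qquad |f(z)-h(z)|\le C_\alpha L\sigma\ \text{ surely, for all }z.$$

*(b) Suppose that $h$ is not single-index. For all $K>0$ and $p_A>1-\alpha$ there are $c,\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$ and a base regressor satisfies (2) at every $x$ with $\epsilon_y=K\sigma$, then*
$$\sup_x|T_\alpha f(x)-h(x)|\ge c\sigma.$$

In case (b), no redesign of the base model improves on the naive bias by more than a constant factor. In case (a), the finite-sample predictor converges to the target and keeps a dimension-free certificate.

**Corollary 2.** *(Finite-Sample Guarantee). In case (a), let $\alpha n$ be an integer. Then $\mathbb E|g_\alpha(x)-h(x)|\le C'_\alpha L\sigma/\sqrt n$ for every $x$. If $\epsilon_y\ge(C_\alpha+1)L\sigma$, then $g_\alpha(x+\delta)$ is accepted with probability at least $P$ whenever*
$$\|\delta\|\le\frac{\epsilon_y}{L}-\sigma\big(C_\alpha+1+\Phi^{-1}(I^{-1}_{n,\alpha}(P))\big).$$

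*Proof.* We have $|f(x+e)-h(x)|\le L\sigma(C_\alpha+|Z|)$ with $Z$ standard normal. Apply (1) to the empirical distribution. This bounds the expected error by
$$\frac1{1-2\alpha}\int\sqrt{p_t(x)(1-p_t(x))/n}\,dt\le \frac{C'_\alpha L\sigma}{\sqrt n}.$$
Next put $y=\epsilon_y/(L\sigma)-C_\alpha\ge1$. Then (2) holds with $p_A=2\Phi(y)-1\ge\Phi(y-1)$, and (3) gives the radius. □

## 4 Examples

We give exact examples in place of experiments.

**An explicit base model for the ReLU.** Take $d=1$, $\sigma=1$ and $\alpha\le1/3$. Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb P\{\xi_i>y\}=e^{-y^2/2}$ for $y\ge0$. Let $N(z)$ be the expected number of $j\ge0$ with $\xi_1+\dots+\xi_j<z$. Define
$$f(z)=\frac{(1-2\alpha)\sqrt{2\pi}}{2\alpha}\,N(z)\ \text{ with probability }2\alpha,\qquad f(z)=0\ \text{ otherwise}.$$
The lower trimming discards only zeros. The computation in Appendix B, with $\omega=2\alpha$, gives $T_\alpha f(x)=x_+$ on the whole line.

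**Small networks.** The results above give the following table.

| Target | Mean, near $0$ | Trimming, near $0$ | Least bias on $\mathbb R^d$ with an $O(\sigma)$ certificate |
|---|---|---|---|
| $\lvert x_1\rvert$ | impossible | exact | $0$ |
| $\max(x_1,x_2)$ | impossible | exact | $\Theta(\sigma)$ |
| $\lvert x_1\rvert-\lvert x_2\rvert$ | impossible | exact | $\Theta(\sigma)$ |
| $\lvert x_1\rvert+\lvert x_2\rvert$ | impossible | impossible | $\Theta(\sigma)$ |
| $\max(x_1,x_2,x_3)$ | impossible | impossible | $\Theta(\sigma)$ |

## 5 Related Work

Certificates for regression have been obtained through medians [2], averages [9], trimmed means [8], moment and gradient information [13], and clustered trimming [5]. These works certify the predictor that a given base model produces. Mohapatra et al. [10] study how smoothing distorts the decision regions of classifiers. We study the inverse problem of choosing the base model.

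In statistics, Blumenthal and Cohen [1] show that the larger of two normal means has no unbiased estimator. Hirano and Porter [7] extend this to local mean- and quantile-unbiasedness for nondifferentiable functionals, and Appendix E follows their idea of passing to a limit experiment. Doss and Sethuraman [4] show that reducing an unavoidable mean bias forces the variance to diverge. Theorems 2 and 4(a) show that neither conclusion carries over in general to trimmed means.

The closest antecedent of (4) is Stigler's limit law for trimmed means [12], where gaps at the trimming points produce one-sided terms. We also use the classical renewal identity [6] and the variational formula of Rockafellar and Uryasev [11].

## 6 Conclusion

Any positive amount of trimming makes exact debiasing possible for nonsmooth targets. For ReLU networks at small noise, debiasing is compatible with an $O(\sigma)$ certificate precisely in the single-index case. We have not optimized the constants, and the constant in Theorem 4(b) comes from compactness. Two questions remain open: the full range of $T_\alpha$ for $d\ge2$, and whether Theorem 4(a) holds with a deterministic base model.

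**Broader Impact.** Smoothing bias is a systematic error that repeated evaluation does not reduce. Knowing when it is unavoidable can help users set accepted regions in safety-critical systems.

## A Proof of the Two-Kink Property (Theorem 1)

Write $GF(x)=\mathbb EF(x+e)$. Then $p_t=Ga_t$, where $a_t(z)=\mathbb P\{f(z)>t\}$. Hence $p_t$ is real analytic, with $\|\nabla p_t\|\le1/\sigma$ and $\|\nabla^2p_t\|_{\rm op}\le2/\sigma^2$. Since $a_t$ is nonincreasing in $t$ and the Gaussian density is positive,
$$p_t(x)=p_{t'}(x)\text{ at one }x\quad\Longrightarrow\quad p_t\equiv p_{t'}.\tag{6}$$

On a closed ball, Dini's theorem gives $M$ with $p_M<\alpha$ and $p_{-M}>1-\alpha$. By (1), on this ball,
$$(1-2\alpha)(T_\alpha f+M)=\int_{-M}^M(p_t-\alpha)_+\,dt-\int_{-M}^M(p_t-1+\alpha)_+\,dt.\tag{7}$$
The rest of the proof also applies when $f$ takes values in $[-\infty,\infty]$, provided that such an $M$ exists on every ball.

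(i) The function $(p_t(x)-\beta)_++\|x\|^2/\sigma^2$ is a maximum of two convex functions. Add this quadratic to both integrands in (7).

(ii) The derivative of $(p_t-\beta)_+$ at $x$ in direction $y$ is linear in $y$ if $p_t(x)\ne\beta$. Otherwise it equals $\langle\nabla p_t(x),y\rangle_+$. By (6), all $t$ in the interval $J_\beta(x)=\{t:p_t(x)=\beta\}$ give the same function $p_t$. Dominated convergence in (7) now yields (4), with
$$u=\frac{|J_\alpha(x)|}{1-2\alpha}\nabla p_t(x),\quad t\in J_\alpha(x).$$
Here $u=0$ if the interval is empty. The vector $v$ is defined likewise from $J_{1-\alpha}(x)$.

(iii) If (4) is not concave, then $u\ne0$, so $J_\alpha(x)$ contains a rational. The given subset of $H$ is therefore covered by countably many sets $\{p_t=\alpha\}$. One of them has positive measure in $H$, and by analyticity it contains $H$. The other case is identical. □

## B Proof of Exact Debiasing (Theorem 2)

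Rescale so that $\sigma=1$, and let $\Omega\subseteq\{\|x\|\le R\}$. Let $Z$ be standard normal.

**A renewal kernel.** Choose $\omega$ with $\alpha<\omega\le2\alpha$ and $\omega<1/2$. Put $b=\Phi^{-1}(\alpha/\omega)\ge0$ and
$$k(y)=\frac{(\omega\Phi(y+b)-\alpha)_+}{1-2\alpha}.$$
Then $k=0$ on $(-\infty,0]$, and $k'$ decreases to zero on $(0,\infty)$. Take independent positive variables $\xi_i$ with $\mathbb P\{\xi_i>y\}=k'(y)/k'(0+)$. Let $U$ be the sum of the laws of $S_j=\xi_1+\dots+\xi_j$ over $j\ge0$. This measure is locally finite. For $y\ge0$,
$$\int_{[0,y]}\mathbb P\{\xi_1>y-r\}\,U(dr)=\sum_j\mathbb P\{S_j\le y<S_{j+1}\}=1.$$
Integrating gives $(k*U)(y)=k'(0+)\,y_+$.

Let $\tilde\varphi$ be convex, nondecreasing and Lipschitz on $[-R,R]$. Then $\tilde\varphi(y)=\tilde\varphi(-R)+\int(y-r)_+\nu(dr)$ for a finite positive measure $\nu$ on $[-R,R]$. Let $\mu$ be the restriction of $U*\nu/k'(0+)$ to $[-R,R]$. The function $F_{\tilde\varphi}(y)=\mu((-\infty,y+b))$ is bounded, nonnegative and nondecreasing. For $|y|\le R$,
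$$\frac{\omega}{1-2\alpha}\,\mathbb E\big[F_{\tilde\varphi}(y+Z);\,Z<-b\big]=\int k(y-r)\,\mu(dr)=\tilde\varphi(y)-\tilde\varphi(-R).\tag{8}$$

**The base regressor.** Let $m(y)=\Lambda\Phi(y-R)$, which is convex on $[-R,R]$. For large $\Lambda$, both $\tilde\varphi=\varphi+m$ and $\tilde\psi=\psi+m$ are nondecreasing there. Define
$$F_0(z)=\frac{1-2\alpha}{1-2\omega}\Big(\Lambda\mathbf 1_{\langle v,z\rangle>R}-\Lambda\mathbf 1_{\langle u,z\rangle>R}+\tilde\varphi(-R)-\tilde\psi(-R)\Big)$$
and $M=\sup|F_0|$. Let $f(z)$ equal
$$M+F_{\tilde\varphi}(\langle u,z\rangle),\qquad -M-F_{\tilde\psi}(\langle v,z\rangle),\qquad F_0(z)$$
with probabilities $\omega$, $\omega$ and $1-2\omega$.

Since $\omega\Phi(b)=\alpha$, trimming removes the event $\langle u,e\rangle>-b$ from the first branch and the event $\langle v,e\rangle>-b$ from the second. The terms $\pm M$ cancel. By (8) and the identity $G[\Lambda\mathbf 1_{\langle u,\cdot\rangle>R}]=m(\langle u,\cdot\rangle)$, the three contributions sum to $h$ on $\Omega$.

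**A deterministic base when $u=v$.** We may take $d=1$, $\Omega=[0,R]$ and $h(x)=\int(x-y)_+\lambda(dy)$, with $\lambda$ a finite signed measure on $[0,R]$. Let $E_+=\{z:\sin Nz>0\}$ and let $E_-$ be its complement. By integration by parts,
$$\mathbb P\{x+Z\in E_\pm\cap(c,\infty)\}\to\tfrac12\Phi(x-c)\quad\text{as }N\to\infty,$$
uniformly and together with two $x$-derivatives.

For large $N$ we can therefore choose bounded nondecreasing functions $c_\pm$ on $[0,R]$ with the following property. With $A_y^\pm=E_\pm\cap(c_\pm(y),\infty)$, the kernels $k_\pm(x,y)=\mathbb P\{x+Z\in A_y^\pm\}-\alpha$ vanish at $x=y$, and $\partial_xk_\pm$ has a positive lower bound on $[0,R]^2$.

For a finite signed measure $\nu$ on $[0,R]$ with Jordan parts $\nu^\pm$, put $\mu_\pm(dy)=\nu^\pm(dy)/\partial_xk_\pm(y,y)$ and
$$f=\int\mathbf 1_{A_y^+}\,\mu_+(dy)-\int\mathbf 1_{A_y^-}\,\mu_-(dy).$$
At $x$, trimming removes $A_x^+$ and $A_x^-$. Hence
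$$(1-2\alpha)T_\alpha f(x)=\int_{y\le x}k_+(x,y)\,\mu_+(dy)-\int_{y\le x}k_-(x,y)\,\mu_-(dy).$$
Extend the right side by zero to $x<0$. Its second derivative is $\nu+(V\nu)(x)\,dx$, where $V\nu$ is the same expression with $\partial_x^2k_\pm$ in place of $k_\pm$. For some $C$, we have $|V\nu(x)-V\nu'(x)|\le C|\nu-\nu'|([0,x])$. Thus $\nu\mapsto(1-2\alpha)\lambda-(V\nu)\,dx$ is a contraction in the norm $\int e^{-2Cy}\,|\nu|(dy)$. Its fixed point gives $T_\alpha f=h$. □

## C Proof of the Local Results (Theorem 3 and Proposition 1)

*Proof of Theorem 3.* Sufficiency is Theorem 2. For necessity, assume $x_0=0$ and $h(0)=0$. Near $0$ a network equals its directional derivative, so $h$ has the form (4) there.

If $u,v$ are linearly dependent, then $h$ is a linear function plus a multiple of one ReLU. This has the form (5).

Suppose that they are independent. Theorem 1(iii) gives levels $t_-<t_+$ with $p_{t_+}=\alpha$ on $u^\perp$ and $p_{t_-}=1-\alpha$ on $v^\perp$. On the whole subspace $u^\perp\cap v^\perp$, formula (1) becomes
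$$T_\alpha f=t_-+\frac1{1-2\alpha}\int_{t_-}^{t_+}(p_t-\alpha)\,dt.$$
This function is bounded and analytic on the subspace, and equals $\langle w,x\rangle$ near $0$. Hence $w\in\operatorname{span}(u,v)$, which gives (5). □

*Proof of Proposition 1.* The target $h=(x_1-x_2)_++x_2$ has the form (5). It cannot equal $T_0f$, because an absolutely convergent Gaussian integral is analytic in $x$.

Suppose that $T_{1/2}f=h$ near $0$. Then $p_t\ge1/2$ where $h>t$, and $p_t\le1/2$ where $h<t$. For small $t\ge0$, continuity gives $p_t=1/2$ on $\{h=t\}$ near $0$. By analyticity, $p_t=1/2$ on the entire line $\{x_1=t\}$.

The point $(0,t)$ lies on both $\{x_1=0\}$ and $\{h=t\}$. So (6) gives $p_t\equiv p_0$ for all small $t\ge0$. Thus $p_0=1/2$ on a strip, and hence everywhere. By (6) again, the median interval does not depend on $x$. Then $h$ is constant near $0$, a contradiction. □

## D Construction of an Unbiased Certified Model (Theorem 4(a))

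It suffices to treat $d=1$. We first build output laws that vary smoothly with the input and have trimmed mean $h$ in the absence of noise. We then correct them for the noise.

Fix a smooth even probability density $b$, supported in $[-1,1]$ and equal to $b_0>0$ on $[-\frac12,\frac12]$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-0.02,0.02)$ and equal to $1$ near $0$. Put
$$\omega=\min(\alpha,1-2\alpha)/100,\qquad\kappa=\omega b_0/16.$$

We prove the following for a small $\tau=\tau(\alpha)$: *if $h$ is $\kappa$-Lipschitz, its kinks are at least $2$ apart, and $\sigma=\tau$, then some $f$ satisfies $T_\alpha f=h$ and $|f-h|\le30$.* Measuring inputs in units of $\sigma/\tau$ and outputs in units of $L\sigma/(\kappa\tau)$ then gives the theorem, with $c_\alpha=\tau/2$ and $C_\alpha=30/(\kappa\tau)$.

All bounds below depend only on $\alpha$ and the order of differentiation. We write $\|s\|_{\mathbb Z}$ for the distance to the nearest integer, and $\Gamma=\frac14+\frac12\mathbb Z$.

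**Step 1: Two tracks for the trimming quantiles.** Choose a smooth $\theta$ with $1\le\theta'\le2$ and bounded higher derivatives. Require that $\theta$ maps each kink into $\Gamma$, and that $\theta'=1$ within $1/4$ of each kink. To achieve this, add to $\theta'\equiv1$ a bump of integral at most $1/2$ between consecutive kinks.

There is a path with integer values on $\mathbb Z$, and slope $\pm1$ on each unit interval, that stays within $2$ of $h\circ\theta^{-1}$. Indeed, always stepping to the nearer of the two available values keeps the error at integers at most $1$. Take a second such path with breakpoints on $\mathbb Z+\frac12$, again with integer values at its breakpoints.

Mollify both paths with an even kernel of radius $0.01$ and compose with $\theta$. Add $20$ to the first and subtract $20$ from the second. The resulting tracks $q_+$ and $q_-$ are $2$-Lipschitz and satisfy:

- $|q_\pm-h\mp20|\le3$.
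- Where $\|q_\pm\|_{\mathbb Z}>0.01$, the track is locally $\theta$ or $-\theta$ plus a constant.
- The conditions $q_+(x)\in\Gamma$, $q_-(x)\in\Gamma$ and $\theta(x)\in\Gamma$ are equivalent.
- If $\|q_\pm(x)\|_{\mathbb Z}\le0.1$, then $\|q_\mp(x)\|_{\mathbb Z}\ge0.4$.

**Step 2: The noise-free model.** Let $\Psi$ have slope $1/2$, a jump of $1/4$ at each point of $\Gamma$, and $\Psi(0)=0$. Then $\Psi(s+1)=\Psi(s)+1$ and $|\Psi(s)-s|\le1$. Call the intervals that $\Psi$ jumps over *gaps*. The continuous inverse $s(t)$ is constant on each gap and has slope $2$ elsewhere.

Let $j_a$ be the jump of $h'$ at a kink $a$, and set
$$w_-=\omega,\qquad w_+(x)=\omega+\frac{4(1-2\alpha)}{b_0}\sum_aj_a\chi(x-a),\qquad m=1-2\alpha-\frac{w_++w_-}2.$$
Then $\omega/2\le w_\pm\le3\omega/2$. Let $S_x$ be a mixture of six translates of $b$, where $\lambda=\lambda(x)$ is chosen below:

| center | $q_--2$ | $q_-$ | $q_-+2$ | $q_+-2$ | $q_+$ | $q_++2$ |
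|---|---|---|---|---|---|---|
| mass | $\alpha-w_-/2$ | $w_-$ | $m(1-\lambda)$ | $m\lambda$ | $w_+$ | $\alpha-w_+/2$ |

The trimming quantiles of $S_x$ are $q_\pm(x)$. The trimmed mean of $\Psi(S_x)$ equals $h(x)$ exactly when
$$m\big(\lambda Y_++(1-\lambda)Y_-\big)=(1-2\alpha)h-w_+V_+-w_-V_-,\tag{9}$$
where
$$Y_\pm=(\Psi*b)(q_\pm\mp2),\quad V_+=\int_{-1}^0\Psi(q_++y)b(y)\,dy,\quad V_-=\int_0^1\Psi(q_-+y)b(y)\,dy.$$

The sum $w_+V_++w_-V_-$ is smooth except at points $a\in\theta^{-1}(\Gamma)$. Near such a point it is a smooth function plus
$$\tfrac{b_0}8(w_+-w_-)\,|\theta(x)-\theta(a)|.$$
This term is zero if $a$ is not a kink. At a kink it equals $(1-2\alpha)j_a|x-a|/2$, which is the singular part of $(1-2\alpha)h$. So the right side of (9) is smooth.

We have $Y_+\ge h+14$, $Y_-\le h-14$ and $|V_\pm-h/2|\le12.5$. The last bound shows that the right side of (9), divided by $m$, is within $1$ of $h$. Thus (9) defines a smooth $\lambda\in(0,1)$. Its derivatives are bounded, as one sees by locally subtracting a common integer from $h$ and $q_\pm$.

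Put $\bar A(t,x)=\mathbb E\min(\Psi(S_x),t)$. With $\beta_+=\alpha$ and $\beta_-=1-\alpha$,
$$\partial_t\bar A(t,x)=\beta_\pm+w_\pm b_0\,(q_\pm(x)-s(t))\quad\text{when }|s(t)-q_\pm(x)|\le\tfrac12.\tag{10}$$
For a function $B(t,x)$, define $M_\pm[B](x)=\max_t\{B(t,x)-\beta_\pm t\}$. An integrable $Y$ with quantile function $Q$ satisfies
$$\max_t\{\mathbb E\min(Y,t)-\beta t\}=\int_0^{1-\beta}Q,$$
with the maximum at $t=Q(1-\beta)$ [11]. Therefore
$$M_+[\bar A]-M_-[\bar A]=(1-2\alpha)h.\tag{11}$$

**Step 3: Permitted corrections.** Call $D(t,x)$ *small* if it has these properties:

- It is affine in $t$ on each gap, and smooth on each closed strip between gaps.
- It and all its $x$-derivatives are $C^1$ in $t$.
- It and each of its piecewise partial derivatives are $O(\tau^2)$, uniformly.

Let $G$ act in $x$. It preserves smallness. Since $\|GF-F\|_\infty\le\frac{\tau^2}2\|F''\|_\infty$, the error $E_0=G\bar A-\bar A$ is small.

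Call $D$ *localized* if it vanishes unless $|s(t)-q_\pm(x)|\le0.1$ for one of the signs. By (10), $\partial_t^2\bar A\le-\omega b_0$ on that region off the gaps. So if $D$ is small and localized, and $\tau$ is small enough, then $\partial_t(\bar A+D)(t,z)$ is continuous and nonincreasing in $t$. It equals $1$ for $t\le h(z)-30$ and $0$ for $t\ge h(z)+30$.

It is therefore the survival function of a base regressor $f(z)$ with $|f-h|\le30$, and
$$\mathbb E\min(f(x+e),t)=G(\bar A+D)(t,x).$$
This function is concave in $t$. By (11), it remains to find a small localized $D$ such that passing from $\bar A$ to $G(\bar A+D)$ changes $M_+$ and $M_-$ by the same amount.

**Step 4: Interpolation.** When $\|s(t)\|_{\mathbb Z}\ge0.04$, call the solutions of $q_+(x)=s(t)$ *upper nodes* and those of $q_-(x)=s(t)$ *lower nodes*. The nodes $x_i(t)$ are at least $0.04$ apart. They are constant on gaps, and move smoothly with bounded derivatives between gaps.

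Fix $k\in\{1,2\}$ and consider functions
$$F(z)=\sum_i\sum_{j\le k}c_{ij}\,\frac{(z-x_i)^j}{j!}\,\chi(z-x_i).$$
The map sending $(c_{ij})$ to $((GF)^{(j)}(x_i))$ is $I+O(\tau^2)$ on $\ell^\infty$. For small $\tau$ it has a bounded inverse. We can therefore prescribe any bounded values for the derivatives of $GF$ of orders $0,\dots,k$ at all nodes. The $t$-derivatives of this map are bounded, and hence so are those of its inverse. In particular, data that are $O(\tau^2)$ with their $t$-derivatives give interpolants with the same property.

We also need a touching principle. Let $B=\bar A+E$ be concave in $t$, with $E$ small, and let $r(x)$ be smooth. Suppose that, for all $t'$ near $t$, the function $E(t',\cdot)-r$ and its first derivative vanish at a node $x_i(t')$. Differentiating along the node, one-sidedly if necessary, gives $\partial_tE(t,x_i(t))=0$. By (10) and concavity, $t$ is then a maximizer for both $\bar A$ and $B$. So, with the sign that belongs to the node,
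$$M_\pm[B]=M_\pm[\bar A]+r\quad\text{at }x_i(t).\tag{12}$$

**Step 5: Three corrections.**

*On the gaps.* On each gap, interpolate with $k=2$ so that $E_0+GD_1$ and its first two $x$-derivatives vanish at the nodes. The nodes are fixed there, so $D_1$ is affine in $t$. Extend it affinely, and cut it off smoothly within distance $0.01$ of the gap. Then $D_1$ is small and localized. Put $E_1=E_0+GD_1$.

*Along the tracks.* For $\|s(t)\|_{\mathbb Z}\ge0.04$, interpolate with $k=1$ so that $E_1+GH$ and its first $x$-derivative vanish at the nodes. On gaps, $H=0$. At a gap endpoint, the one-sided $t$-derivatives of the data are, up to sign,
$$\partial_t\partial_x^jE_1+x_i'(t)\,\partial_x^{j+1}E_1,\qquad j=0,1.$$
Both terms vanish by the first correction. Hence $H$ and its $x$-derivatives are $C^1$ across the endpoint.

Let $D_2=\zeta(t)H$, where the smooth cutoff $\zeta$ is $0$ for $\|s(t)\|_{\mathbb Z}\le0.05$ and $1$ for $\|s(t)\|_{\mathbb Z}\ge0.1$. Then $D_2$ is small and localized. Put
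$$B_2=G(\bar A+D_1+D_2)=\bar A+E_2,\qquad r_\pm=M_\pm[B_2]-M_\pm[\bar A].$$
By (12), $r_\pm=0$ where $\|q_\pm\|_{\mathbb Z}>0.1$. Where $\|q_\pm\|_{\mathbb Z}<0.15$, formula (10) and concavity give
$$r_\pm(x)=\max_{|y|\le0.02}\big\{E_2(\Psi(q_\pm(x))+y,x)-w_\pm(x)b_0y^2\big\},$$
because this maximum is interior for small $\tau$. No gap is involved, and the maximum is uniformly nondegenerate. By the implicit function theorem, $r_\pm$ is smooth, and it and its derivatives are $O(\tau^2)$.

*Exchange of the remaining errors.* Interpolate with $k=1$ so that $GD_3(t,\cdot)$ agrees to first order with $r_-$ at upper nodes and with $r_+$ at lower nodes. By the last property in Step 1, these data vanish unless $\|s(t)\|_{\mathbb Z}\ge0.4$. Thus $D_3$, extended by zero, is small and localized. Put $B_3=B_2+GD_3$.

If $\|q_+(x)\|_{\mathbb Z}>0.1$, then $r_+(x)=0$, and (12) shows that $M_+[B_3]-M_+[\bar A]$ equals $r_-$ at $x$.

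If $\|q_+(x)\|_{\mathbb Z}\le0.1$, then $r_-(x)=0$. Also $B_3=B_2$ near the maximizer for $B_2$, so by concavity the difference equals $r_+$ at $x$.

The same reasoning applies to $M_-$. Hence, everywhere,
$$M_\pm[B_3]=M_\pm[\bar A]+r_++r_-.$$
Taking $D=D_1+D_2+D_3$ in Step 3 completes the proof. □

## E Proof of the Bias Lower Bound (Theorem 4(b))

Suppose that the conclusion fails. Then there are $\sigma_n\to0$ and base regressors $f_n$ that satisfy (2) with $\epsilon_y=K\sigma_n$ and have uniform bias $o(\sigma_n)$. We show that $h$ is single-index.

**A limit model.** Fix $x_0$, and let $h_0$ be the directional derivative of $h$ there. For each $x$ and all large $n$, we have $h(x_0+\sigma_nx)=h(x_0)+\sigma_nh_0(x)$. Put
$$\tilde f_n(z)=\frac{f_n(x_0+\sigma_nz)-h(x_0)}{\sigma_n},$$
and let $Z\sim\mathcal N(0,I)$. The laws of $(Z,\tilde f_n(Z))$ are tight on $\mathbb R^d\times[-\infty,\infty]$. Pass to a weak limit and disintegrate it over its Gaussian first marginal. This gives an extended-valued base regressor $\tilde f$.

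For every $x$, the variables $\tilde f_n(x+Z)$ converge in law to $\tilde f(x+Z)$. Indeed, shifting by $x$ multiplies the joint law by the continuous density $e^{\langle x,z\rangle-\|x\|^2/2}$. This density is uniformly integrable because the first marginal is fixed. The portmanteau theorem gives
$$\mathbb P\{|\tilde f(x+Z)-h_0(x)|\le K\}\ge p_A>1-\alpha\quad\text{for all }x.\tag{13}$$
Dominated convergence in (1) gives $T_\alpha\tilde f=h_0$ at noise level $1$. By (13), the constant $M$ of Appendix A exists on every ball. So Theorem 1 applies to $\tilde f$, and the positively homogeneous function $h_0$ has the form (4).

**Every tangent is single-index.** Let $H$ be a hyperplane across which $h_0$ has a kink. By Theorem 1(iii), some $t$ has $p_t\in\{\alpha,1-\alpha\}$ throughout $H$. Together with (13), this forces $|h_0-t|\le K$ on $H$. By homogeneity, $h_0=0$ on $H$.

If $u,v$ in (4) were independent, then $h_0$ restricted to $u^\perp$ would have a kink, so it could not vanish. Hence they are dependent. It follows that $h_0$ is either linear, or has a kink across exactly one hyperplane and vanishes on it.

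**From local to global.** Let $S$ be the closed set of points near which $h$ is not affine. We have shown that, near each of its points, $S$ coincides with a hyperplane, and that the gradients on both sides are normal to it.

For such a hyperplane $H$, the points of $H$ near which $S$ coincides with $H$ form an open and closed subset of $H$. So $S$ is a finite union of disjoint, hence parallel, hyperplanes. On each component of its complement, $h$ is affine with gradient along their common normal. If $S$ is empty, then $h$ is affine. In both cases $h$ is single-index, a contradiction. □
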